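# Minimax rates for functional reduced rank regression when the errors have only weak second moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study function-on-function regression with a coefficient of rank at most $r$ in a reproducing kernel Hilbert space. The predictor has bounded kurtosis, and its kernel-transformed covariance has eigenvalues of order $j^{-\alpha}$, $\alpha>1$. The error is conditionally centered and may depend on the predictor. Its projections have bounded variance, but its norm has only a bounded moment of order $q\in(0,2]$. We determine the minimax prediction rate up to constants, uniformly in $1\le r\le\infty$. For fixed rank it is $n^{-\alpha/(\alpha+1)}+n^{-q/2}$, so the rate stated by Lin, Jiang, Lian and Zhang is attainable if and only if $q\ge 2\alpha/(\alpha+1)$. Without the rank constraint, the rate is slower by a power of $n$ for every $q<2$. A closed form estimator attains the fixed rank rate at each fixed distribution of known finite rank.

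*Keywords:* Functional response, Heavy tails, Minimax lower bound, Reduced rank regression, Reproducing kernel Hilbert space.

## 1. Introduction

When one curve is to be predicted from another, the usual starting point is the linear model

$$Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\tag{1}$$

with a centered predictor and a conditionally centered error. Lin et al. [13] proposed the reduced rank form

$$\beta(t,s)=\sum_{j=1}^r a_j(t)b_j(s).\tag{2}$$

Here the $a_j$ are orthonormal and need not be smooth, and the $b_j$ lie in a reproducing kernel Hilbert space $\mathcal H_K$. They state the prediction rate $n^{-\alpha/(\alpha+1)}$ for penalized least squares when the covariance of $K^{1/2}X$ has eigenvalues of order $j^{-\alpha}$.

The same rate is known for a scalar response [3] and for an unrestricted coefficient [12]; see also [6, 17], and [23] for discretely observed curves. As noted in [13], it does not reflect the gain from rank reduction seen in simulations. With only a bound on $\mathrm E\|\epsilon\|^2$, no worst case rate can do so, because the lower bound of [12] already holds at rank one.

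The error assumption (A3) of [13] is weaker than such a bound. It asks only that each projection $\langle\epsilon,h\rangle$ have finite variance. This allows errors made of short, tall pulses, for which $\mathrm E\|\epsilon\|^2=\infty$. We measure the gap between the two conditions by the moment $\mathrm E\|\epsilon\|^q$, $0<q\le2$. Keeping the assumptions of [13] on the predictor, and allowing the error to depend on it, we obtain three results.

1. We find the minimax prediction rate for every $q$ and $r$, with no logarithmic gap. A fixed rank improves the exponent exactly when $q<2$.
2. At a fixed distribution of known finite rank, a closed form estimator has rate $n^{-\alpha/(\alpha+1)}+n^{-q/2}$ without knowledge of $q$.
3. If $q<2\alpha/(\alpha+1)$, no estimator has the rate of [13] at every fixed distribution, even at rank one. Under (A3) alone, consistency is possible but no rate is. The theorems of [13] therefore need more than (A3) as printed.

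The source of the gain can be described informally. Discarding responses of norm above $\sqrt n$ leaves noise of effective dimension $d=n^{1-q/2}$. With $k$ predictor components, a rank $r$ model has about $r(k+d)$ parameters, against $kd$ for the full model. This count is familiar in high-dimensional regression with a growing number of responses [2, 21]. Here $d$ grows because of the tail of the error.

For infinite-dimensional responses with trace class noise, [1] showed that rank reduction can improve the constants in upper bounds. White noise, which does not take values in the response space, is treated in [10]. Huber reduced rank regression in finite dimensions is analyzed in [19] under entrywise moment conditions, and heavy-tailed scalar responses are studied in [16, 18]. For a Hilbert-valued mean, a $q$th moment of the norm gives the squared rate $n^{-2(q-1)/q}$ when $q>1$ [22], while [5] treats moments of projections in finite dimensions. These results do not give the rates under both kinds of moment condition, or their dependence on the rank.

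Several of our tools are borrowed. The upper bounds use norm truncation [4], the uniform median-of-means argument of [15], a minimum distance criterion in the spirit of [24], spatial signs [14] and leverage weights [9]. The lower bounds hide the signal in rare large observations, as in [7], and pass to a fixed distribution as in Chapter 3 of [8].

Section 2 gives the estimators and the rates, Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Estimation and convergence rate

### 2.1. The model in the population

Let $H=L^2([0,1])$, $(x\otimes y)g=\langle y,g\rangle x$, $W=K^{1/2}X$ and $T=\mathrm E(W\otimes W)$. Writing $b_j=K^{1/2}f_j$ and $F=\sum_j a_j\otimes f_j$ turns (1)–(2) into

$$Y=FW+\epsilon,\qquad \|F\|_{HS}^2=\sum_j\|b_j\|_{\mathcal H_K}^2,$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We observe $n$ independent copies of $(X,Y)$. The prediction error at an independent copy $W^*$ of $W$ is

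$$\mathcal L(\hat F)=\mathrm E^*\|\hat FW^*-FW^*\|^2=\|(\hat F-F)T^{1/2}\|_{HS}^2 .$$

In the lower bounds, $\hat FW^*$ may be replaced by any prediction rule based on $X^*$. Fix $\alpha>1$ and $\kappa\ge1$. Our basic assumptions are as follows.

**(C1)** $T$ is injective, with eigenfunctions $e_j$ and nonincreasing eigenvalues $\gamma_j\in[\kappa^{-1}j^{-\alpha},\kappa j^{-\alpha}]$. Also, $\mathrm E\langle f,W\rangle^4\le\kappa\langle f,Tf\rangle^2$ for all $f\in H$.

**(C2)** $\|F\|_{HS}\le1$ and $\operatorname{rank}(F)\le r$, where $r\in\{1,2,\ldots,\infty\}$.

**(C3)** $\epsilon$ is a random element of $H$ with $\mathrm E(\langle\epsilon,h\rangle\mid X)=0$ and $\mathrm E\langle\epsilon,h\rangle^2\le\|h\|^2$ for all $h\in H$.

After rescaling $Y$, these follow from the assumptions of Theorem 2 in [13]. In particular, (A3) makes the map $h\mapsto\langle\epsilon,h\rangle\in L^2(P)$ bounded, by the closed graph theorem. To obtain rates we add the first, or both, of the following conditions.

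**(D1)** $\mathrm E\|\epsilon\|^q\le1$, where $0<q\le2$.

**(D2)** There is a function $V$ with $\mathrm EV(X)\le1$ such that, for each $h$, $\mathrm E(\langle\epsilon,h\rangle^2\mid X)\le V(X)\|h\|^2$ almost surely.

Condition (C3) bounds the norm of the averaged conditional covariance, whereas (D2) bounds the average of its norm. Let $\mathcal P_1(r)$ be the class of laws satisfying (C1)–(C3) and (D1). Let $\mathcal P_2(r)$ be the subclass that also satisfies (D2).

### 2.2. Empirical estimator and minimax rates

The estimator depends on an integer $k\ge1$, a truncation level $R\ge1$ and a working rank $m\in\{1,2,\ldots,\infty\}$. Put $\lambda=k^{-\alpha}$ and $\tilde Y=Y\,1\{\|Y\|\le R\}$.

Let $\hat T$ be the average of $W_i\otimes W_i$ over the first $\lfloor n/2\rfloor$ observations, with ordered eigenpairs $(\hat\gamma_j,\hat e_j)$. Take a $1/(8\sqrt\kappa)$-net of the unit sphere of $\mathbb R^k$ with at most $(24\sqrt\kappa)^k$ points. Let $\mathcal U$ be its image under $x\mapsto\sum_{j\le k}x_j(\hat\gamma_j+\lambda)^{-1/2}\hat e_j$, and set

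$$\chi_u=\operatorname{sign}\langle u,W\rangle,\qquad u\in\mathcal U .$$

We use these bounded instruments because $\langle\epsilon,v\rangle\langle u,W\rangle$ need not have a variance.

Let $M$ be the least odd integer not below $8k\{1+\ln(24\sqrt\kappa)\}$. From the second half of the sample, form $M$ disjoint blocks of size $\ell=\lfloor n/(2M)\rfloor$. Write $\operatorname{Med}(\cdot)$ for the median of the block averages, and define

$$J_v(f)=\max_{u\in\mathcal U}\big|\operatorname{Med}(\chi_u\langle\tilde Y,v\rangle)-\operatorname{Med}(\chi_u\langle f,W\rangle)\big|+\sqrt\lambda\,\|f\| .$$

If $m<\infty$, let $\mathcal V$ contain all orthonormal systems of $2m$ functions. If $m=\infty$, let it contain just one fixed orthonormal basis of $H$. The estimator $\hat F$ minimizes, to within $1/n$,

$$\mathcal J(G)=\sup_{(v_j)\in\mathcal V}\sum_jJ_{v_j}(G^*v_j)^2\tag{3}$$

over Hilbert–Schmidt operators $G$ of rank at most $m$. Since $\mathcal J$ is finite and continuous, a measurable choice can be made from a countable dense set.

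To state the rates, let $\theta=\alpha/(\alpha+1)$, $q_*=2(\alpha+1)/(\alpha+2)$ and

$$\theta_1=\begin{cases}\dfrac{\alpha q}{2(\alpha+1)},&0<q\le q_*,\\[2ex]\dfrac{2\alpha(q-1)}{(\alpha+2)q-2},&q_*<q\le2,\end{cases}\qquad\qquad\theta_2=\frac{\alpha q}{2\alpha+q}.$$

Define

$$\psi_1(n,r)=\min\big\{(r/n)^{\theta}+rn^{-q/2},\ n^{-\theta_1}\big\},\qquad\psi_2(n,r)=\min\big\{(r/n)^{\min(\theta,\,q/2)},\ n^{-\theta_2}\big\}.$$

The tuning parameters are taken from the row of Table 1 that corresponds to the smaller term.

**Table 1.** Tuning parameters.

| Class | Smaller term | $m$ | $k$ is the integer part of | $R$ |
|---|---|---|---|---|
| $\mathcal P_1$ | first | $r$ | $(n/r)^{1/(\alpha+1)}$ | $n^{1/2}$ |
| $\mathcal P_1$ | second, $q\le q_*$ | $k$ | $n^{\theta_1/\alpha}$ | $n^{1/2}$ |
| $\mathcal P_1$ | second, $q>q_*$ | $\infty$ | $n^{\theta_1/\alpha}$ | $(n/k)^{1/q}$ |
| $\mathcal P_2$ | first | $r$ | $(n/r)^{1/(\alpha+1)}$ | $(n/r)^{1/2}$ |
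| $\mathcal P_2$ | second | $\infty$ | $n^{\theta_2/\alpha}$ | $(n/k)^{1/2}$ |

**Theorem 1.** *Let $\alpha>1$, $0<q\le2$ and $i\in\{1,2\}$.*

*(a) The estimator defined by (3) and Table 1 satisfies*

$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{1\le r\le\infty}\ \sup_{P\in\mathcal P_i(r)}P\{\mathcal L(\hat F)>A\,\psi_i(n,r)\}=0 .$$

*(b) There are $c>0$ and $n_0$, depending only on $\alpha,q,\kappa$, with the following property. For every $n\ge n_0$, every $r$, every predictor law satisfying (C1) and every estimator, some $P\in\mathcal P_i(r)$ with that predictor law has*

$$P\{\mathcal L\ge c\,\psi_i(n,r)\}\ge1/2 .$$

For fixed $r$, the exponent is $\min(\theta,q/2)$ in both classes. For $r=\infty$ it is $\theta_1$ or $\theta_2$, and

$$\theta_1\le\theta_2<\min(\theta,q/2)\qquad\text{whenever }q<2 .$$

At $q=2$ all three exponents equal $\theta$. In the range $2\theta\le q<2$, a model of fixed rank keeps the finite variance rate while the full model loses a power of $n$.

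The theorem also locates the rank at which the gain ends. For example, in $\mathcal P_1$ with $q\le q_*$, this happens at $r\asymp n^{q/(2\alpha+2)}$.

### 2.3. Computation and rates at a fixed distribution

Criterion (3) involves exponentially many instruments. In the setting of [13], where the distribution and its rank are fixed, one singular value decomposition and two ridge inversions suffice.

Take $k=\lfloor n^{1/(\alpha+1)}\rfloor$, $\lambda=k^{-\alpha}$ and $R=\sqrt n$. On the first half of the sample, compute $\hat T$ and the average $\hat Q$ of $\tilde Y_i\otimes W_i/\|W_i\|$, with $0/0=0$. Let $\hat P$ project onto the first $r$ left singular functions of $\hat Q$. On the second half, set

$$w_i=\{1+\langle W_i,(\hat T+\lambda I)^{-1}W_i\rangle/k\}^{-1},$$

and let $\hat T_w$ and $\hat T_{Yw}$ be the averages of $w_iW_i\otimes W_i$ and $w_iY_i\otimes W_i$. Define

$$\check F=\hat P\,\hat T_{Yw}(\hat T_w+\lambda I)^{-1}.$$

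Let $\check a_j$ be the leading eigenfunctions of $\check F\hat T\check F^*$, and let $\check b_j=K^{1/2}\check F^*\check a_j$. We write $\Sigma_X$ for the covariance operator of $X$.

**Theorem 2.** *Fix a law satisfying (C1)–(C3) with $\operatorname{rank}(F)=r<\infty$, and put $\rho_n=n^{-\theta}+\mathrm E\min(\|Y\|^2/n,1)$. Then*

$$\mathcal L(\check F)=O_p(\rho_n).$$

*Here $\rho_n\to0$, and $\rho_n=O(n^{-\theta}+n^{-q/2})$ under (D1). If the nonzero eigenvalues of $FTF^*$ are distinct, with ordered eigenfunctions $a_j$, then, up to signs,*

$$\|\check a_j-a_j\|^2=O_p(\rho_n),\qquad\|\Sigma_X^{1/2}(\check b_j-b_j)\|^2=O_p(\rho_n).$$

Thus all three rates of Theorem 2 in [13] are available when $q\ge2\theta$. A minimax bound does not rule out better $O_p$ rates, because its least favorable law changes with $n$. The next result uses a single law.

**Theorem 3.** *Fix a predictor law satisfying (C1), a number $0\le q<2$ and positive numbers $\eta_n\to0$. For every sequence of estimators there is a rank one model satisfying (C2), (C3), (D2) and, if $q>0$, (D1), such that*

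$$\limsup_{n\to\infty}P\{\mathcal L\ge\eta_nn^{-q/2}\}\ge1/2 .$$

*The same statement holds for estimators of $a_1$, with $\min_\pm\|\hat a_1\pm a_1\|^2$ in place of $\mathcal L$.*

Hence the threshold $q=2\theta$ is also sharp for $O_p$ statements. Since $2\theta>1$, even $\mathrm E\|\epsilon\|<\infty$ is insufficient. The case $q=0$ shows that (C1)–(C3) imply no rate.

## 3. Examples

### 3.1. Errors made of pulses

Let $\epsilon(t)=\xi D^{-1}1\{t\in[U,U+D]\}$, with the interval taken modulo one. The random sign $\xi$, the uniform location $U$ and the duration $D\in(0,1]$ are independent of each other and of $X$. This is a caricature of a precipitation record, in which a fixed amount falls during a random, possibly very short, time.

Jensen's inequality gives $\mathrm E\langle\epsilon,h\rangle^2\le\|h\|^2$, while $\|\epsilon\|^2=1/D$. If $P(D\le x)=x^\tau$, then $\mathrm E\|\epsilon\|^q$ is finite exactly when $q<2\tau$. A uniform duration already gives $\mathrm E\|\epsilon\|^2=\infty$. Table 2 shows the worst case exponents over classes that accommodate such errors.

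**Table 2.** Minimax exponents for $\alpha=2$.

| $q$ | $1/2$ | $1$ | $4/3$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| Fixed rank | $1/4$ | $1/2$ | $2/3$ | $2/3$ | $2/3$ |
| $\mathcal P_2(\infty)$ | $2/9$ | $2/5$ | $1/2$ | $6/11$ | $2/3$ |
| $\mathcal P_1(\infty)$ | $1/6$ | $1/3$ | $4/9$ | $1/2$ | $2/3$ |

### 3.2. Inconsistency of penalized least squares

In [13], $\hat a_1$ is the leading eigenfunction of $\hat T_{YX}(\hat T_X+\lambda I)^{-1}\hat T_{XY}$. Here $\hat T_X$ and $\hat T_{XY}=\hat T_{YX}^*$ are the full sample averages of $W_i\otimes W_i$ and $W_i\otimes Y_i$. This estimator can fail under (A3) even when the error is independent of the predictor.

**Proposition 1.** *Let $X$ be Gaussian and satisfy (C1), let $F=a\otimes f$ with $\|a\|=\|f\|=1$, and let $0<q<1$. There is a symmetric error, independent of $X$ and satisfying (C3) and (D1), for which*

$$\sup_{\lambda>0}|\langle\hat a_1,a\rangle|=o_p(1).$$

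*Consequently, the rank one estimator of [13] has prediction error at least $\langle f,Tf\rangle-o_p(1)$, however $\lambda$ is chosen.*

For the same law, $\check F$ has error $O_p(n^{-q/2})$. The laws in Proposition 1 and Theorem 3 have $\mathrm E\|\epsilon\|^2=\infty$. They do not contradict [13] if (A3) is strengthened to exclude this.

## 4. Conclusion

When the error has weak second moments and its norm has only a moment of order $q<2$, a fixed rank improves the minimax prediction rate by a power of $n$. Under (C1)–(C3), a model of fixed rank needs exactly $2\alpha/(\alpha+1)$ moments of the norm to achieve the classical rate, whereas the full model needs two.

The lower bounds use errors that depend on the predictor, and we do not claim them for independent errors. The estimator of Theorem 1 is not computationally practical, and its tuning uses $\alpha,q,r,\kappa$. The estimator of Theorem 2 is easy to compute, but its guarantee is not uniform over the class. We do not know whether a polynomial time estimator attains the rates of Theorem 1 uniformly.

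## Appendix. Proofs

Constants $c,C>0$ depend only on $\alpha,q,\kappa$ and may change between appearances. Put

$$\nu=q/2,\qquad T_\lambda=T+\lambda I,\qquad\|f\|_\lambda=\|T_\lambda^{1/2}f\|,\qquad Z=T_\lambda^{-1/2}W .$$

Expectations involving $\chi_u$ or $w_i$ are conditional on the first half of the sample.

### A.1. Two preliminary lemmas

**Lemma 1.** *Under (C1), $\mathrm E\|Z\|^2\le Ck$ and $\mathrm E\|Z\|^4\le Ck^2$. With probability at least $1-Ck^2/n$,*

$$\tfrac12T_\lambda\preceq\hat T+\lambda I\preceq\tfrac32T_\lambda .\tag{4}$$

*On this event, $N(f)=\max_{u\in\mathcal U}|\mathrm E\chi_u\langle f,W\rangle|+\sqrt\lambda\|f\|$ satisfies $c\|f\|_\lambda\le N(f)\le2\|f\|_\lambda$ for all $f$.*

**Proof.** We have $\mathrm E\|Z\|^2\le k+\lambda^{-1}\sum_{j>k}\gamma_j\le Ck$. Expanding in the basis $(e_j)$ and using the Cauchy–Schwarz inequality gives $\mathrm E\|Z\|^4\le\kappa(\mathrm E\|Z\|^2)^2$. Therefore

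$$\mathrm E\|T_\lambda^{-1/2}(\hat T-T)T_\lambda^{-1/2}\|_{HS}^2\le Ck^2/n,$$

and Markov's inequality gives (4).

The upper bound on $N$ is immediate. For the lower bound, let $g$ be the projection of $f$ onto the span of $\hat e_1,\ldots,\hat e_k$. By (4) and the min-max principle, $\hat\gamma_{k+1}+\lambda\le C\lambda$, so

$$\|f-g\|_\lambda\le C\sqrt\lambda\|f\| .$$

This settles the case $g=0$. Otherwise, (4) and the definition of $\mathcal U$ give $u\in\mathcal U$ and $t>0$ with $\|g-tu\|_\lambda\le\sqrt3\,\|g\|_\lambda/(8\sqrt\kappa)$.

Hölder's inequality and (C1) give $\mathrm E|\langle g,W\rangle|\ge\kappa^{-1/2}\|T^{1/2}g\|$. Since $x\operatorname{sign}(y)\ge|x|-2|x-y|$,

$$\mathrm E\chi_u\langle g,W\rangle\ge\kappa^{-1/2}\|T^{1/2}g\|-2\|g-tu\|_\lambda\ge\tfrac12\kappa^{-1/2}\|g\|_\lambda-\sqrt\lambda\|f\| .$$

Replacing $g$ by $f$ on both sides costs at most $C\sqrt\lambda\|f\|$, which proves the claim. ∎

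The argument for part (a) of the next lemma is that of [15].

**Lemma 2.** *Consider an odd number $M\ge3$ of independent blocks, each containing $\ell$ independent observations.*

*(a) If $\mathrm E\langle U,h\rangle^2\le\sigma^2\|h\|^2$ for all $h$ and $\mathrm E\|U\|^2\le D$, then, with probability at least $1-e^{-M/8}$,*

$$\sup_{\|h\|\le1}|\operatorname{Med}\langle U,h\rangle-\mathrm E\langle U,h\rangle|\le4\sigma/\sqrt\ell+8\sqrt{D/(M\ell)} .$$

*(b) If at most $e^M$ real variables $U_u$ satisfy $\mathrm EU_u^2\le\sigma^2$, then $\mathrm E\max_u|\operatorname{Med}U_u-\mathrm EU_u|^2\le C\sigma^2/\ell$.*

**Proof.** (a) Let $t$ be the stated bound, let $\bar U_b$ be the centered block averages, and put

$$\Phi=\sup_{\|h\|\le1}\frac1M\sum_{b=1}^M\min(|\langle\bar U_b,h\rangle|/t,1).$$

Each summand has mean at most $\sigma/(t\sqrt\ell)$. Symmetrization and contraction give

$$\mathrm E\Phi\le\frac{\sigma}{t\sqrt\ell}+\frac2t\sqrt{\frac D{M\ell}}=\frac14 .$$

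The bounded differences inequality gives $P(\Phi\ge1/2)\le e^{-M/8}$. If $\Phi<1/2$, then for every $h$ fewer than half of the blocks deviate by $t$ or more.

(b) A deviation of the median above $x\sigma/\sqrt\ell$, with $x\ge1$, requires such a deviation in at least half of the blocks. By Chebyshev's inequality, this has probability at most $(2/x)^M$. The maximum therefore exceeds this level with probability at most $\min\{1,(2e/x)^M\}$. Integrating against $2x\,dx$ completes the proof. ∎

### A.2. Proof of Theorem 1(a)

**Lemma 3.** *Assume (C1)–(C3) and (D1). Let $k^{\alpha+1}\le n$, $m\ge\min(r,k)$, $R\ge1$ and $A\ge1$. For $n\ge n_0(\alpha,q,\kappa)$, with probability at least $1-Ck^2/n-2e^{-k}-1/A$,*

$$\mathcal L(\hat F)\le C\times\begin{cases}k^{-\alpha}+m(k+R^{2-q})/n+mR^{-q},&m<\infty,\\ k^{-\alpha}+AkR^{2-q}/n+R^{2-2q},&m=\infty,\ q\ge1.\end{cases}$$

*Under (D2), both bounds hold for all $q\in(0,2]$ with the last term replaced by $R^{-q}$.*

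**Proof.** Condition on the first half of the sample and assume (4). The assumptions give $\mathrm E\langle Y,h\rangle^2\le C\|h\|^2$ and $\mathrm E\|Y\|^q\le C$. With $B=\{\|Y\|>R\}$, it follows that

$$P(B)\le CR^{-q},\qquad\mathrm E\|\tilde Y\|^2\le CR^{2-q}.$$

For a unit vector $v$, define the stochastic error and the bias by

$$\xi(v)=\max_u|\operatorname{Med}(\chi_u\langle\tilde Y,v\rangle)-\mathrm E\chi_u\langle\tilde Y,v\rangle|,\qquad\zeta(v)=\mathrm E\big|\mathrm E(\langle Y,v\rangle1_B\mid X)\big| .$$

*Step 1: reduction to $\xi$ and $\zeta$.* Apply Lemma 2(a) to each $\chi_uZ$, and note that $|\mathcal U|e^{-M/8}\le e^{-k}$. With probability at least $1-e^{-k}$, for all $f$,

$$\max_u|\operatorname{Med}(\chi_u\langle f,W\rangle)-\mathrm E\chi_u\langle f,W\rangle|\le C\sqrt{k/n}\,\|f\|_\lambda .$$

By (C3), $\mathrm E\chi_u\langle Y,v\rangle=\mathrm E\chi_u\langle F^*v,W\rangle$. Hence

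$$|J_v(f)-N(f-F^*v)|\le\xi(v)+\zeta(v)+\sqrt\lambda\|F^*v\|+C\sqrt{k/n}\,\|f\|_\lambda .$$

Now $\|f\|_\lambda\le\|f-F^*v\|_\lambda+C\|F^*v\|$ and $k/n\le\min(\lambda,n^{-\theta})$. For large $n$, Lemma 1 gives

$$c\|f-F^*v\|_\lambda-\Delta(v)\le J_v(f)\le3\|f-F^*v\|_\lambda+\Delta(v),\tag{5}$$

where $\Delta(v)=\xi(v)+\zeta(v)+C\sqrt\lambda\|F^*v\|$. Put $\Delta^2=\sup_{\mathcal V}\sum_j\Delta(v_j)^2$.

Let $F_0=F$ if $r\le m$, and let $F_0=F\sum_{j\le k}e_j\otimes e_j$ otherwise. Then $F_0$ has rank at most $m$, and $\|(F-F_0)T_\lambda^{1/2}\|_{HS}^2\le C\lambda$. The right side of (5) yields

$$\mathcal J(\hat F)\le\mathcal J(F_0)+1/n\le C(\lambda+\Delta^2).$$

Choose $(v_j)\in\mathcal V$ whose closed span contains the range of $\hat F-F_0$. The left side of (5) yields

$$\|(\hat F-F_0)T_\lambda^{1/2}\|_{HS}^2=\sum_j\|(\hat F-F_0)^*v_j\|_\lambda^2\le C\{\mathcal J(\hat F)+\Delta^2+\lambda\}.$$

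Since $\sum_j\|F^*v_j\|^2\le1$ for every orthonormal system, we obtain

$$\mathcal L(\hat F)\le C\Big\{\lambda+\sup_{\mathcal V}\sum_j\xi(v_j)^2+\sup_{\mathcal V}\sum_j\zeta(v_j)^2\Big\}.\tag{6}$$

*Step 2: the stochastic error.* If $m<\infty$, apply Lemma 2(a) to each $\chi_u\tilde Y$. With probability at least $1-e^{-k}$, this gives $\sup_v\xi(v)^2\le C(k+R^{2-q})/n$.

If $m=\infty$, the basis is fixed, and Lemma 2(b) gives

$$\mathrm E\sum_j\xi(v_j)^2\le C\frac kn\sum_j\mathrm E\langle\tilde Y,v_j\rangle^2\le CkR^{2-q}/n .$$

We then use Markov's inequality.

*Step 3: the bias.* The Cauchy–Schwarz inequality gives $\zeta(v)^2\le CR^{-q}$. The last sum in (6) is therefore at most $CmR^{-q}$.

For the other two bounds, let $g_j=\mathrm E(\langle Y,v_j\rangle1_B\mid X)$. Minkowski's inequality gives

$$\Big\{\sum_j\zeta(v_j)^2\Big\}^{1/2}\le\mathrm E\Big(\sum_jg_j^2\Big)^{1/2}.$$

If $q\ge1$, the right side is at most $\mathrm E\|Y\|1_B\le CR^{1-q}$.

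Under (D2), test $(g_j)$ against all finitely supported rational vectors and use the conditional Cauchy–Schwarz inequality. This gives, almost surely,

$$\sum_jg_j^2\le\{V(X)+\|FW\|^2\}P(B\mid X).$$

Another application of the Cauchy–Schwarz inequality gives $\sum_j\zeta(v_j)^2\le CP(B)\le CR^{-q}$. Substitution in (6) proves the lemma. ∎

In each applicable row of Table 1, $\lfloor n^{\theta_i/\alpha}\rfloor\le k\le n^{1/(\alpha+1)}$. Since $\alpha>1$, the quantity $k^2/n+e^{-k}$ tends to zero uniformly. Up to a factor $CA$, Lemma 3 gives the following bounds.

- Row 1 gives $(r/n)^\theta+rn^{-\nu}$.
- Row 2 gives $k^{-\alpha}+k^2/n+kn^{-\nu}\le Cn^{-\theta_1}$, because $q\le q_*$ implies $k\le n^{1-\nu}$.
- Row 3, where $q>1$, gives $k^{-\alpha}+(k/n)^{2-2/q}\le Cn^{-\theta_1}$.
- Row 4 gives $(r/n)^\theta+(r/n)^\nu$, with $r\le n$.
- Row 5 gives $k^{-\alpha}+(k/n)^\nu\le Cn^{-\theta_2}$.

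This proves Theorem 1(a). ∎

### A.3. Proof of Theorem 1(b)

**Lemma 4.** *Let $k,d$ be positive integers with $kd\ge34$. Put $p=\max(k,d)/n$ if $i=1$, and $p=kd/n$ if $i=2$. Suppose that*

$$\min(k,d)\le r,\qquad k^{\alpha+1}d\le n,\qquad p^{1-\nu}d^\nu\le1 .\tag{7}$$

*Then, for every predictor law satisfying (C1) and every estimator, some $P\in\mathcal P_i(r)$ with that predictor law has $P(\mathcal L\ge ckd/n)\ge1/2$.*

**Proof.** At least half of the matrices $S\in\{-1,1\}^{d\times k}$ satisfy $\|S\|_{op}^2\le C\max(k,d)$; see Theorem 4.4.5 of [20]. By Hoeffding's inequality, a Hamming ball of radius $kd/4$ contains at most a fraction $e^{-kd/8}$ of all sign matrices. Greedy selection therefore gives a set $\mathcal S$ of at least $e^{kd/8}/2$ matrices that obey the norm bound and satisfy

$$kd\le\|S-S'\|_{HS}^2\le4kd\qquad(S\ne S').$$

Take orthonormal $\phi_1,\ldots,\phi_d\in H$ and a small constant $\sigma>0$. Let $g$ be standard Gaussian on their span and let $\delta$ be Bernoulli with mean $p$, with $X,g,\delta$ independent. Note that $k/n\le p\le kd/n\le1$. Define

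$$F_S=\frac{\sigma}{8\sqrt n}\sum_{l\le d,\ j\le k}S_{lj}\gamma_j^{-1/2}\phi_l\otimes e_j,\qquad Y=\delta\Big(\frac{F_SW}{p}+\frac{\sigma g}{\sqrt p}\Big).$$

Then $\mathrm E(Y\mid X)=F_SW$. By (7), $F_S$ has rank at most $r$ and $\|F_S\|_{HS}^2\le\kappa\sigma^2$.

For $\epsilon=Y-F_SW$ and $\|h\|=1$,

$$\mathrm E(\langle\epsilon,h\rangle^2\mid X)\le\langle F_SW,h\rangle^2/p+\sigma^2 .$$

If $i=1$, the mean of the right side is at most $\sigma^2\|S\|_{op}^2/(np)+\sigma^2\le C\sigma^2$. If $i=2$, the right side is bounded by $V(X)=\|F_SW\|^2/p+\sigma^2$, whose mean is at most $2\sigma^2$. In both cases,

$$\mathrm E(\|\epsilon\|^2\mid\delta=1)\le\frac{\sigma^2kd}{np^2}+\frac{\sigma^2d}p\le\frac{2\sigma^2d}p,\qquad\mathrm E(\|\epsilon\|^2\mid\delta=0)\le\sigma^2 .$$

Jensen's inequality and (7) give $\mathrm E\|\epsilon\|^q\le p(2\sigma^2d/p)^\nu+\sigma^q\le3\sigma^q$. For small $\sigma$, all these laws belong to $\mathcal P_i(r)$.

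The squared prediction distance between $F_S$ and $F_{S'}$ is

$$\sigma^2\|S-S'\|_{HS}^2/(64n)\ge\sigma^2kd/(64n).$$

Even if $\delta$ is observed, the Kullback–Leibler divergence between the sample laws is

$$np\cdot\frac{\mathrm E\|(F_S-F_{S'})W\|^2/p^2}{2\sigma^2/p}=\frac{\|S-S'\|_{HS}^2}{128}\le\frac{kd}{32}.$$

By Fano's inequality, every test of $S$ has average error probability at least

$$1-\frac{kd/32+\ln2}{kd/8-\ln2}\ge\frac12 .$$

An estimator with $\mathcal L<\sigma^2kd/(256n)$ identifies $S$ by the minimum distance rule. The lemma follows. ∎

It suffices to find real $k,d\ge1$ satisfying (7) with $kd/n\ge\psi_i/2$. Indeed, rounding down preserves (7) and reduces $kd$ by a factor of at most four. The condition $kd\ge34$ then holds for large $n$, because $n\psi_i\ge n^{1-\theta}$.

*The class $\mathcal P_1$.* For $\nu>1/2$, put $\theta'=\alpha(2\nu-1)/\{(\alpha+2)\nu-1\}$. The difference $\theta'-\theta\nu$ has the sign of $(1-\nu)\{(\alpha+2)\nu-\alpha-1\}$, so $\theta_1=\max(\theta\nu,\theta')$ in this range. For every $\nu$, we have $\theta\nu\le\theta_1\le\min(\theta,\nu)$.

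By continuity, there is a real $x\in[1,r]$ such that $\rho=\max\{(x/n)^\theta,xn^{-\nu}\}$ satisfies $\psi_1/2\le\rho\le n^{-\theta_1}$. Since $\rho\le n^{-\theta\nu}$,

$$x\le\rho n^\nu\le\rho^{1-1/\theta}=\rho^{-1/\alpha}.\tag{8}$$

If $\rho=xn^{-\nu}$, take $k=x$ and $d=n^{1-\nu}$. Then $kd/n=\rho$, and $k^{\alpha+1}d/n=x^\alpha\rho\le1$ by (8). Multiplying $x/n\le\rho^{1/\theta}$ by (8) gives $k^2/n\le\rho$, that is, $k\le d$. Hence $p=n^{-\nu}$ and $p^{1-\nu}d^\nu=1$.

Otherwise $\rho=(x/n)^\theta>xn^{-\nu}$, which forces $\nu>\theta>1/2$. Take $d=x$ and $k=\rho^{-1/\alpha}$. Then $kd/n=\rho$, $k^{\alpha+1}d=n$, and $d\le k$ by (8). Since $\rho\le n^{-\theta'}$,

$$p^{1-\nu}d^\nu=(k/n)^{1-2\nu}\rho^\nu=n^{2\nu-1}\rho^{\{(\alpha+2)\nu-1\}/\alpha}\le1 .$$

*The class $\mathcal P_2$.* Choose a real $x\in[1,r]$ with $(x/n)^{\min(\theta,\nu)}=\psi_2$.

If $\nu\le\theta$, the inequality $\psi_2\le n^{-\theta_2}$ reads $x^{\alpha+\nu}\le n^\nu$. Take $k=x$ and $d=(n/x)^{1-\nu}$. Then $k^{\alpha+1}d/n=x^{\alpha+\nu}n^{-\nu}\le1$ and $p^{1-\nu}d^\nu=1$.

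If $\nu>\theta$, it reads $x^{\alpha+\nu}\le n^{\alpha(1-\nu)}$. Take $d=x$ and $k=(n/x)^{1/(\alpha+1)}$. Then $k^{\alpha+1}d=n$ and

$$p^{1-\nu}d^\nu=\{x^{\alpha+\nu}n^{-\alpha(1-\nu)}\}^{1/(\alpha+1)}\le1 .$$

In both cases $kd/n=\psi_2$, which completes the proof. ∎

### A.4. Proof of Theorem 2

Let $\omega_n=\mathrm E\min(\|Y\|^2/n,1)$. Dominated convergence gives $\omega_n\to0$, and $\omega_n\le n^{-\nu}\mathrm E\|Y\|^q$.

The self-adjoint operator $T_0=\mathrm E(W\otimes W/\|W\|)$ is injective, so it has dense range. Thus $Q=FT_0$ has the same $r$-dimensional range as $F$. We have

$$\mathrm E\|\hat Q-\mathrm E\hat Q\|_{HS}^2\le C\,\mathrm E\|\tilde Y\|^2/n\le C\omega_n .$$

For unit vectors $u,v$, (C3) gives

$$|\langle v,(\mathrm E\hat Q-Q)u\rangle|\le\mathrm E|\langle Y,v\rangle|1\{\|Y\|>\sqrt n\}\le C\sqrt{\omega_n}.$$

The $(r+1)$th singular value of $\hat Q$ is at most $\|\hat Q-Q\|_{op}$. Hence $\|(I-\hat P)Q\|_{op}\le2\|\hat Q-Q\|_{op}=O_p(\sqrt{\omega_n})$. The $r$th singular value of $Q$ is fixed and positive, so

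$$\|(I-\hat P)F\|_{HS}^2=O_p(\omega_n).\tag{9}$$

Condition on the first half of the sample and assume (4). Lemma 1 shows that a generic weight $w$ satisfies $\mathrm Ew^{-2}\le C$ and $w^2\|Z\|^2\le Ck$. By the Cauchy–Schwarz inequality and (C1),

$$\langle f,Tf\rangle^2\le\mathrm E(w\langle f,W\rangle^2)\,\mathrm E(w^{-1}\langle f,W\rangle^2)\le C\langle f,Tf\rangle\,\mathrm E(w\langle f,W\rangle^2).$$

Thus $\mathrm E\hat T_w\succeq cT$. The variance bound in the proof of Lemma 1 also applies to $\hat T_w$, since $w\le1$. Consequently, $\hat T_w+\lambda I\succeq cT_\lambda$ with probability tending to one.

Let $\Xi$ be the second half average of $w_i(\hat P\epsilon_i)\otimes Z_i$. Its summands are independent and centered, so

$$\mathrm E\|\Xi\|_{HS}^2\le Ck\,\mathrm E\|\hat P\epsilon\|^2/n\le Crk/n .$$

We have the identity

$$(\check F-F)T_\lambda^{1/2}=(\hat P-I)FT_\lambda^{1/2}+\big(\Xi-\lambda\hat PFT_\lambda^{-1/2}\big)\,T_\lambda^{1/2}(\hat T_w+\lambda I)^{-1}T_\lambda^{1/2}.$$

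Together with (9), it gives

$$\|(\check F-F)T_\lambda^{1/2}\|_{HS}^2=O_p(\omega_n+k/n+\lambda)=O_p(\rho_n),$$

which proves the prediction bound.

By (4), the same bound holds with $\hat T$ in place of $T_\lambda$. Since $\|\hat T-T\|_{HS}=O_p(n^{-1/2})$, we obtain $\|\check F\hat T\check F^*-FTF^*\|_{op}=O_p(\sqrt{\rho_n})$. An eigenfunction with a simple eigenvalue moves, up to sign, by at most a constant times the perturbation norm divided by the eigengap (Theorem 5.1.8 of [11]). This proves the bound for $\check a_j$. Finally,

$$\|\Sigma_X^{1/2}(\check b_j-b_j)\|=\|T^{1/2}(\check F^*\check a_j-F^*a_j)\|\le\mathcal L(\check F)^{1/2}+C\|\check a_j-a_j\| .\qquad∎$$

### A.5. Proof of Theorem 3

Choose $n_1<n_2<\cdots$ so that $\eta_{n_l}\le4^{-l}$ and $d_l=\lfloor2^{-l}n_l^{1-\nu}\rfloor\ge34$. Then $p_l=d_l/n_l$ satisfies

$$2^{-l-1}n_l^{-\nu}\le p_l\le2^{-l}n_l^{-\nu}.$$

Take mutually orthogonal subspaces $H_l\subset H$ of dimensions $d_l$, with projections $\Pi_l$. Identify the packing in Lemma 4, for $k=1$ and $d=d_l$, with a set $\mathcal S_l\subset H_l$. For $S=(S_l)\in\prod_l\mathcal S_l$, put

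$$\mu=\sum_ln_l^{-1/2}S_l,\qquad F=\frac\sigma8\,\gamma_1^{-1/2}\mu\otimes e_1 .$$

Then $\|\Pi_l\mu\|^2=p_l$, and $\|\mu\|\le1$ does not depend on $S$.

Let $\Lambda$ equal $l\ge1$ with probability $p_l$, and zero otherwise. Let $g_l$ be standard Gaussian on $H_l$, with $X$, $\Lambda$ and the $g_l$ independent. Set $Y=0$ if $\Lambda=0$, and

$$Y=p_l^{-1}\Pi_lFW+\sigma p_l^{-1/2}g_l\qquad\text{if }\Lambda=l .$$

Summing over $l$ gives

$$\mathrm E(\langle Y,h\rangle^2\mid X)\le\sigma^2(1+\langle W,e_1\rangle^2/\gamma_1)\|h\|^2,\qquad\mathrm E(\langle Y,h\rangle\mid X)=\langle FW,h\rangle .$$

If $q>0$, then $\mathrm E\|Y\|^q\le\sum_lp_l(2\sigma^2n_l)^\nu\le2\sigma^q$, and hence $\mathrm E\|\epsilon\|^q\le6\sigma^q$. For small $\sigma$, every $S$ therefore gives an admissible rank one model.

Now draw the $S_l$ independently and uniformly. At sample size $n_l$, condition on all $S_{l'}$ with $l'\ne l$, and reveal $\Lambda$ for each observation. The divergences and prediction distances are exactly those of Lemma 4 with $k=1$ and $d=d_l$. Writing $\mathcal L_{n_l}$ for the loss at this sample size, we get

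$$\mathrm E_SP_S(\mathcal L_{n_l}\ge cp_l)\ge1/2\qquad\text{for every }l .$$

By the reverse Fatou lemma, some fixed $S$ has $\limsup_lP_S(\mathcal L_{n_l}\ge cp_l)\ge1/2$. For large $l$ we have $cp_l\ge\eta_{n_l}n_l^{-\nu}$, which proves the first claim.

For the second, note that $a_1=\mu/\|\mu\|$. Two sequences that differ only at a level $l\ge2$ give $\|a_1-a_1'\|^2\ge p_l$ and $\|a_1+a_1'\|^2\ge4p_1\ge p_l$. The same argument therefore applies to the distance $\min_\pm\|a\pm a'\|$. ∎

### A.6. Proof of Proposition 1

Choose $\tau$ with $q/(2-q)<\tau<1$, and an orthonormal sequence $(\phi_j)$ orthogonal to $a$. Let $P(\Lambda=j)=p_j\propto j^{-1-\tau}$ for $j\ge1$, and let $\xi$ be a random sign, with $X,\Lambda,\xi$ independent. Put

$$\epsilon=\sigma\xi p_\Lambda^{-1/2}\phi_\Lambda .$$

Then $\mathrm E\langle\epsilon,h\rangle^2\le\sigma^2\|h\|^2$ and $\mathrm E\|\epsilon\|^q=\sigma^q\sum_jp_j^{1-q/2}<\infty$. Thus (C3) and (D1) hold for small $\sigma$.

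Let $\Gamma=\hat T_{YX}(\hat T_X+\lambda I)^{-1}\hat T_{XY}$ and $t=\|\hat T_X\|_{op}=O_p(1)$. We have $\hat T_{XY}a=\hat T_Xf$, and $x^2/(x+\lambda)$ is increasing for $x\ge0$. Hence, for every unit vector $v$,

$$\langle\hat a_1,a\rangle^2\,\frac{\|\hat T_{XY}v\|^2}{t+\lambda}\le\langle\hat a_1,a\rangle^2\|\Gamma\|_{op}\le\langle a,\Gamma a\rangle\le\frac{t^2}{t+\lambda}.$$

It therefore suffices to find $v$ with $\|\hat T_{XY}v\|\to\infty$ in probability.

Put $j_n=n^{1/\tau}/\ln n$. The probability that all $\Lambda_i$ are below $j_n$ tends to zero, because $nj_n^{-\tau}\to\infty$. The probability that two of them coincide at a value of at least $j_n$ is $O(n^2j_n^{-1-2\tau})=o(1)$. With probability tending to one, the largest $\Lambda_i$ is therefore at least $j_n$ and is attained at a unique index $i^*$. For $v=\phi_{\Lambda_{i^*}}$,

$$\|\hat T_{XY}v\|=\sigma p_{\Lambda_{i^*}}^{-1/2}\|W_{i^*}\|/n\ge\sigma j_n^{(1+\tau)/2}\|W_{i^*}\|/n .$$

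Here $W_{i^*}$ has the law of $W$, which is almost surely nonzero, and $(1+\tau)/(2\tau)>1$. The right side thus diverges in probability.

Finally, all predictions of the rank one estimator lie in the span of $\hat a_1$. Its prediction error is therefore at least $(1-\langle\hat a_1,a\rangle^2)\langle f,Tf\rangle$. ∎
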